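\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\newcommand{\cN}{\mathcal N}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sech}{sech}

\title{\textbf{Nonparametric selective inference for freely chosen}\\ \textbf{pairs of clusters after $K$-means clustering}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

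\begin{abstract}
Selective tests after $K$-means clustering ask whether several estimated clusters come from one population. The available finite-sample tests take that population to be Gaussian, accommodate only particular rules for choosing the clusters, and produce p-values whose joint behavior is unknown. We remove all three restrictions. Our null hypothesis allows an arbitrary log-concave population. The test controls the Type I error in finite samples and in every dimension, conditionally on all labels and cluster centers computed by the algorithm, without holding out data or adding noise. The number of clusters, the best of several restarts, and the pairs to test may be chosen from this output in any manner, and the Benjamini--Hochberg procedure controls the false discovery rate over the chosen hypotheses. We also determine the cost of this guarantee: against overlapping Gaussian mixtures, conditioning on $M$ decision boundaries divides the effective sample size by order $M^4$ in the worst case. For bounded $M$, the sample size needed is linear in the dimension, which is optimal, and a version for spherical Gaussian data with unknown variance attains the minimax separation rate. Very widely separated clusters cannot be detected under this conditioning, and we treat them by a separate rule with an unconditional guarantee.
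\end{abstract}

\section{Introduction}

A common way to use $K$-means clustering is to run it several times, with a generous number of clusters, and then to ask which of the clusters could be pieces of a single population. The question is chosen by looking at the data. A selective test \citep{fithian} accounts for this by controlling the Type I error conditionally on the outcome of the clustering.

The finite-sample theory of such tests has been built for the model
\begin{equation}\label{eq:gauss}
X_i\sim\cN(\mu_i,\sigma^2I_q)\quad\text{independently for }i=1,\dots,n.
\end{equation}
For known $\sigma$, \citet{gao} test a pair of clusters found by hierarchical clustering, and \citet{chenwitten} do so for $K$-means. \citet{yunbarber} allow $\sigma$ to be unknown, under the null hypothesis that all observations in the two clusters have the same mean. \citet{chengao} extend that result to an unknown covariance matrix, provided the two clusters contain at least $q+2$ observations. \citet{yunhe} test several pairs of $K$-means clusters at once, and adjust for three rules that select the pairs from the distances between cluster centers. They use the Bonferroni correction as a baseline because the dependence among selective p-values is hard to describe, and they name more flexible data models as an open direction.

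Flexibility matters here, since a single population may well be skewed or elongated. A standard nonparametric model for a single population is a log-concave density \citep{walther}. \citet{dunn} test log-concavity of a whole sample, without selection. \citet{qiao} merge $K$-means clusters using a score based on local log-concavity, but do not give a test that accounts for the clustering. Other approaches change the clustering itself: \citet{zhang} learn the boundary on part of the data, and \citet{dharamshi} cluster a noisy copy of the data and obtain asymptotically valid tests under weak assumptions. We are not aware of a finite-sample selective test of a nonparametric null hypothesis for the clusters that $K$-means returns on the full data. This paper provides one.

\subsection{A nonparametric null hypothesis for multiple pairs of clusters}

Let $X_1,\dots,X_n\in\R^q$ be independent, with arbitrary unknown densities $f_1,\dots,f_n$. Let $\cC_1,\dots,\cC_K$ be the estimated clusters, and let $\cV$ be a nonempty subset of the set $\cV_{\rm all}$ of all pairs $(k,k')$ with $k<k'$. We consider
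\begin{equation}\label{eq:null}
H^{\rm lc}_{0,\cV}:\ \text{for each }(k,k')\in\cV,\text{ the }f_i\text{ with }i\in\cC_k\cup\cC_{k'}\text{ all equal one log-concave density.}
\end{equation}
Nothing is assumed about the densities in the other clusters. Under \eqref{eq:gauss}, this is the hypothesis $H^*_{0,\cV}$ that \citet{yunhe} test when $\sigma$ is unknown. It also contains the null hypothesis of \citet{chengao}.

Our contributions are as follows.
\begin{itemize}
\item We give a p-value for \eqref{eq:null} that is valid for all $n$ and $q$, conditionally on every label and every center that the algorithm computes (Theorems \ref{thm:valid} and \ref{thm:fdr}).
\item The choice of $K$, of the restart, and of $\cV$ may depend on this output through any rule, which need not be known to the statistician. The Benjamini--Hochberg procedure is valid for any collection of hypotheses chosen in this way (Theorem \ref{thm:fdr}).
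\item We prove finite-sample power bounds, together with lower bounds that identify the cost of the conditioning (Theorems \ref{thm:power}, \ref{thm:mix} and \ref{thm:lower}). For $H^*_{0,\cV}$ with unknown variance and a fixed number of iterations, we attain the rate $(q/n)^{1/4}$, which is optimal even without selection.
\end{itemize}
The construction rests on one observation. If two observations have always been assigned together, they can be moved toward or away from each other, keeping their midpoint fixed, and the algorithm will not notice until one of them crosses a boundary. Log-concavity says that moving them apart cannot increase the likelihood.

Section \ref{sec:review} recalls the existing approach. Section \ref{sec:single} constructs a p-value for each cluster, and Section \ref{sec:multi} combines these p-values. Section \ref{sec:var} treats Gaussian data with unknown variance, and Section \ref{sec:power} studies power. Proofs are in the Appendix.

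We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$, and $\|\cdot\|$ for the Euclidean norm. A random variable $p$ is super-uniform if $\PP(p\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$. A slab is the region between two parallel hyperplanes. The letters $c$ and $C$ denote positive constants that may change between statements and never depend on $n$, $q$ or $M$.

\section{The tests of \citet{yunhe}}\label{sec:review}

The tests of \citet{yunhe} condition on the labels from every iteration of Lloyd's algorithm, and on all of the data except one number that measures the spread of the tested cluster centers. Under the null hypothesis, this number has a truncated $\chi$ or $F$ distribution. When $\cV$ is chosen from the centers, the truncation set must be intersected with a further set derived from the selection rule.

We take the opposite route. We condition on the centers, so that any choice based on them is fixed, and we test with the positions of the observations around the centers.

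\section{Proposed test for a single cluster}\label{sec:single}

\subsection{The record of a $K$-means analysis}

An \emph{analysis} maintains a partition of $[n]$ into \emph{atoms}, starting from a single atom. It sees a random seed independent of the data, the outcomes of its past steps, and the sum $S_A=\sum_{i\in A}X_i$ over each current atom $A$. As a measurable function of these, it either stops or takes one of two steps.
\begin{itemize}
\item \emph{Inspection.} It chooses an index $i$ and makes $\{i\}$ an atom, so that $X_i$ becomes visible.
\item \emph{Assignment.} It chooses points $c_1,\dots,c_l\in\R^q$. Each observation is labeled by the nearest of these points, with ties going to the smallest label, and every atom is split according to the labels. This step uses $l(l-1)/2$ \emph{bisectors}.
\end{itemize}
We assume that the analysis stops almost surely. Its \emph{record} $\cR$ is everything it has seen. The clusters $\cC_1,\dots,\cC_K$ may be any partition of $[n]$ into unions of atoms that is determined by $\cR$. The \emph{region} $R_A$ of a final atom is the intersection of the Voronoi cells to which its members were assigned. It is convex and determined by $\cR$.

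Lloyd's algorithm, started from $K$ random observations as in \citet{chenwitten} and run for $J$ iterations, is an analysis with at most $(J+1)K(K-1)/2$ bisectors and $K+K^{J+1}$ atoms. Any adaptive sequence of such runs, with varying $K$, is again an analysis. Runs can be compared by their $K$-means objective, because that objective equals $\sum_i\|X_i\|^2-\sum_k|\cC_k|\,\|\bar X_{\cC_k}\|^2$, where $\bar X_{\cC_k}$ is the $k$th center, and the first term is common to all runs. Runs in which a cluster becomes empty need no special treatment.

\begin{theorem}\label{thm:law}
Given $\cR$, the vectors $(X_i)_{i\in A}$ for different atoms $A$ are independent. Each has density proportional to $\prod_{i\in A}f_i(x_i)\ind\{x_i\in R_A\}$ on the affine subspace $\{\sum_{i\in A}x_i=S_A\}$.
\end{theorem}

The event that $K$-means produces given labels is described by quadratic inequalities and need not be convex. Theorem \ref{thm:law} says that it becomes a product of convex sets once the sums are fixed. Conditioning an iterative algorithm on its linear measurements is a familiar device for Gaussian matrices \citep{bolthausen}. Here we use it to preserve log-concavity.

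\subsection{Proposed method}

A \emph{window} is a set
\[
W=\{y+tv:\ y\in D,\ 0\le t<1\},
\]
where $D$ is a convex subset of an affine hyperplane and $v$ is not parallel to that hyperplane. We regard $D$ and $v$ as part of the window, and write $t(x)$ for the affine coordinate $t$ of a point $x$. An example is a slab around the boundary between two clusters, with $v$ pointing from one center toward the other.

Fix an integer $L\ge1$ and let $I_j=[(j-1)/L,j/L)$. For each atom $A$ and each $j\in[L]$, define the \emph{block}
\[
Z_{A,j}=\{y+tv:\ y\in D_{A,j},\ t\in I_j\},\qquad D_{A,j}=\{y\in D:\ y+tv\in R_A\text{ for all }t\in I_j\}.
\]
It is a convex cylinder inside $R_A$. Pair the observations of $A$ that lie in $Z_{A,j}$ in the order of their indices, leaving at most one unpaired. For a pair $e=\{i,i'\}$, put
\[
m_e=\frac{X_i+X_{i'}}2,\qquad w_e=\frac{|t(X_i)-t(X_{i'})|}2,\qquad b_e=\text{distance from }t(m_e)\text{ to the nearer end of }I_j.
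\]
The ratio $U_e=w_e/b_e\in[0,1]$ compares the spread of the pair with the largest spread that its midpoint permits. Summing over the pairs in $\cC_k$, define
\begin{equation}\label{eq:stat}
B_{k,W}=\sum_eb_e^4,\qquad T_{k,W}=B_{k,W}^{-1/2}\sum_eb_e^2\Big(U_e-\frac12\Big),\qquad p_{k,W}=\exp\{-2(T_{k,W})_+^2\},
\end{equation}
with $T_{k,W}=0$ if there are no pairs. With $M$ bisectors, one window costs $O(nMq+n\log n)$ operations in addition to checking membership in $W$.

Finally, take a countable family $\cW$ of windows with weights $\omega_W>0$ that sum to at most one. The family, the weights and $L$ may depend on $\cR$. Set
\[
p_k=\min\Big\{1,\ \inf_{W\in\cW}p_{k,W}/\omega_W\Big\}.
\]
Scanning local statistics that are calibrated against the uniform distribution follows the approach of \citet{dumbgen} to univariate monotonicity.

\begin{theorem}\label{thm:valid}
Given $\cR$, the p-values $p_1,\dots,p_K$ are independent. Suppose that in each atom $A\subseteq\cC_k$ the observations share one density, and that this density is log-concave on $R_A$. Then $p_k$ is super-uniform given $\cR$.
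\end{theorem}

\begin{remark}
The condition is local. If the data are a sample from an overlapping mixture, a cluster satisfies it whenever the mixture density is log-concave on the cluster's Voronoi cell, even though the cell receives observations from every component.
\end{remark}

\section{Proposed test for $H^{\rm lc}_{0,\cV}$ with any data-dependent choice of $\cV$}\label{sec:multi}

Let $\cK$ be the set of clusters that appear in $\cV$, and define
\[
p_\cV=\min\Big\{1,\ |\cK|\min_{k\in\cK}p_k\Big\}.
\]

\begin{theorem}\label{thm:fdr}
Let $\alpha\in(0,1)$, and consider any analysis.
\begin{enumerate}
\item[(a)] If $\cV$ is any function of $\cR$, then $\PP(p_\cV\le\alpha\mid\cR)\le\alpha$ whenever $H^{\rm lc}_{0,\cV}$ holds.
\item[(b)] Let $m$ and $\cV_1,\dots,\cV_m$ be any functions of $\cR$, and let $m_0$ be the number of true hypotheses among the $H^{\rm lc}_{0,\cV_j}$. The procedure of \citet{bh} at level $\alpha$, applied to $p_{\cV_1},\dots,p_{\cV_m}$, has false discovery rate at most $\alpha m_0/m$ given $\cR$.
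\end{enumerate}
\end{theorem}

The labels and $\cV$ are functions of $\cR$, so part (a) implies selective Type I error control in the sense of \citet{yunhe}. It covers their three selection rules, and equally a person who chooses pairs from a plot of the centers. In part (b), the hypotheses may share clusters.

\section{Gaussian data with unknown variance}\label{sec:var}

A Gaussian mixture with nearby components is log-concave. To detect it, we must use the stronger null hypothesis $H^*_{0,\cV}$, under which the log-density has the same curvature in all directions. For $\kappa\in\R$, let
\[
U_e(\kappa)=\int_0^{w_e}\exp(\kappa s^2)\,ds\Big/\int_0^{b_e}\exp(\kappa s^2)\,ds.
\]
Define $T_{k,W}(\kappa)$ and $p_{k,W}(\kappa)$ by using $U_e(\kappa)$ in \eqref{eq:stat}. The case $\kappa=0$ is the previous test. In this section, we use only windows in which $v$ is orthogonal to the hyperplane containing $D$. For a candidate variance $\tau>0$, put
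\[
p_k^{\pm}(\tau)=\inf_{W\in\cW}\omega_W^{-1}\exp\Big\{-2\big(\pm T_{k,W}(-\|v\|^2/\tau)\big)_+^2\Big\}.
\]
A small $p_k^+(\tau)$ indicates that $\tau$ is too small for some window, and a small $p_k^-(\tau)$ that it is too large for some window. We reject when both happen for one $\tau$:
\[
p_k^*=\min\Big\{1,\ 2\inf_{\tau>0}\max\{p_k^+(\tau),p_k^-(\tau)\}\Big\},\qquad p^*_\cV=\min\Big\{1,\ |\cK|\min_{k\in\cK}p^*_k\Big\}.
\]

\begin{theorem}\label{thm:gauss}
Under \eqref{eq:gauss} with unknown $\sigma$, both parts of Theorem \ref{thm:fdr} hold with $p^*_\cV$ and $H^*_{0,\cV}$ in place of $p_\cV$ and $H^{\rm lc}_{0,\cV}$.
\end{theorem}

\section{Power}\label{sec:power}

\subsection{Power of the proposed tests}

Suppose now that the observations are i.i.d.\ with density $f$. The analysis is arbitrary, except that it uses at most $M\ge1$ bisectors and produces at most $\bar A$ atoms and between $2$ and $\bar K$ clusters.

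For a window $W$, let $P_W=\int_Wf$, and let $\ell_y(t)=\log f(y+tv)$ for $y\in D$. We assume that each $\ell_y$ is finite and twice continuously differentiable on $[0,1]$. The next theorem applies when $\log f$ is convex along most lines through the window, as it is in a valley between two populations.

\begin{theorem}\label{thm:power}
For each $\gamma\in(0,1]$ there are constants $c,C$, depending only on $\gamma$, with the following property. Let $L=\lceil60M/\gamma\rceil$, $|\kappa|\le1$, $0<\lambda\le\Lambda\le1$ and $0<\zeta\le1/2$. Let $W$ be a fixed window such that
\begin{enumerate}
\item[(i)] $\ell_y''\ge\kappa-\Lambda$ on $[0,1]$ for all $y\in D$, and
\item[(ii)] the lines on which $\ell_y''\ge\kappa+\lambda$ and $|\ell_y'|\le1$ throughout $[0,1]$ carry at least a fraction $1-c\lambda/\Lambda$ of $P_W$.
\end{enumerate}
Assume that
\begin{equation}\label{eq:size}
nP_W\ge C\Big\{\frac{M^4}{\lambda^2}\Big(q+\log\frac1\zeta\Big)+M\bar A\Big\}.
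\end{equation}
Then, for each $k$,
\[
\PP\big(\cC_k\text{ contains at least a fraction }\gamma\text{ of the observations in }W,\ \text{and }p_{k,W}(\kappa)>\zeta\big)\le\zeta.
\]
\end{theorem}

\begin{corollary}\label{cor:cons}
Fix $q$ and $\bar K$, and let $L=60M\bar K$. There is one weighted family of windows for which the following holds. For every positive $C^2$ density $f$ that is not log-concave, $p_{\cV_{\rm all}}\to0$ in probability as $n\to\infty$, provided $M^4+M\bar A=o(n)$.
\end{corollary}

To obtain rates, consider the mixture
\begin{equation}\label{eq:mix}
f=\tfrac12\cN(\mu-\Delta/2,\Sigma)+\tfrac12\cN(\mu+\Delta/2,\Sigma),\qquad\delta=(\Delta^\top\Sigma^{-1}\Delta)^{1/2},
\end{equation}
which is log-concave exactly when $\delta\le2$. We call it $\Gamma$-bounded if $\|\mu\|\le\Gamma$, $\delta\le\Gamma$, and the eigenvalues of $\Sigma$ lie in $[1/\Gamma,\Gamma]$.

\begin{theorem}\label{thm:mix}
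Let $\alpha,\beta\in(0,1/2)$ and $\varepsilon\in(0,1]$. In each part below, one can choose $L$ and a finite family of equally weighted windows, not depending on $(\mu,\Delta,\Sigma)$, so that the claim holds for all $\Gamma$-bounded mixtures, with $C=C(\Gamma,\bar K)$.
\begin{enumerate}
\item[(a)] If $\delta\ge2+\varepsilon$ and
\[
n\ge C\Big\{\frac{M^4}{\varepsilon^{9/2}}\Big(q\log\frac2\varepsilon+\log\frac1{\alpha\beta}\Big)+\frac{M\bar A}{\sqrt\varepsilon}\Big\},
\]
then $\PP(p_{\cV_{\rm all}}\le\alpha)\ge1-\beta$.
\item[(b)] If $q\ge2$, $\Sigma=\sigma^2I_q$, $\delta>0$ and
\[
n\ge C\Big\{\frac{M^4}{\delta^4}\Big(q+\log\frac1{\alpha\beta}\Big)+M\bar A\Big\},
\]
then $\PP(p^*_{\cV_{\rm all}}\le\alpha)\ge1-\beta$.
\end{enumerate}
\end{theorem}

Neither part assumes that $K$-means recovers the components. For Lloyd's algorithm with fixed $K$ and $J$, both $M$ and $\bar A$ are constants. Part (a) then requires $n$ of order $q$ for any fixed $\delta>2$, and part (b) requires $\delta$ of order $(q/n)^{1/4}$.

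\subsection{Lower bounds}

Call a test \emph{valid given the record} for a class of densities if its rejection probability given $\cR$ is at most $\alpha$ whenever the observations are i.i.d.\ from a member of the class. Let $f_\delta$ be the mixture \eqref{eq:mix} with $\mu=0$, $\Sigma=I_q$ and $\Delta=(\delta,0,\dots,0)^\top$.

\begin{theorem}\label{thm:lower}
In each case below, there is an analysis with $M$ bisectors and at most $M+1$ atoms after which every test that is valid given the record has power at most $\alpha+\rho$ against $f_\delta$.
\begin{enumerate}
\item[(a)] For log-concave densities, $\delta=2+\varepsilon$ with $0<\varepsilon\le1$, and any $M\ge1$: $\ \rho=(n\varepsilon^{9/2}/M^4)^{1/2}$.
\item[(b)] For spherical Gaussian densities, $0<\delta\le1$, and any $M\ge1$: $\ \rho=C(n\delta^4/M^4)^{1/2}$, with $C$ absolute.
\item[(c)] For log-concave densities, any $\delta>2$, and $M=1$: $\ \rho=\{2n\delta\exp(-\delta^2/8)\}^{1/2}$.
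\end{enumerate}
\end{theorem}

Thus the factors $M^4\varepsilon^{-9/2}$ and $M^4\delta^{-4}$ in Theorem \ref{thm:mix} cannot be improved. The analysis in the proof consists of the first assignment step of $M$ runs of $2$-means from fixed starting points.

\begin{remark}
The linear dependence on $q$ is necessary even without selection, by a known argument \citep[see][]{verzelen}. Give $\Delta$ a uniformly random direction $u$, and let $u'$ be an independent copy. The second moment of the likelihood ratio with respect to a sample from $\cN(0,I_q)$ is
\[
\E\cosh^n(\delta^2\ip u{u'}/4)\le\E\exp(n\delta^4\ip u{u'}^2/32)\le\{1-n\delta^4/(16q)\}^{-1/2}
\]
when $n\delta^4<16q$. This tends to one when $n\delta^4/q\to0$.
\end{remark}

\subsection{Widely separated clusters}

Part (c) of Theorem \ref{thm:lower} is a real limitation. Once the centers are conditioned on, the distance between them carries no evidence, and a test needs observations inside the valley. An empty valley can be detected by counting, as in the score of \citet{qiao}, if an unconditional guarantee is accepted.

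Say that $\cV$ \emph{shows a gap} if there are three consecutive parallel slabs of equal width, and a connected component of the graph with edge set $\cV$, such that $\min(N_1,N_3)\ge N_2+n/4$. Here $N_1$ and $N_3$ count the observations of that component's clusters in the outer slabs, and $N_2$ counts all observations in the middle slab.

\begin{proposition}\label{prop:gap}
There is an absolute constant $C$ such that, for $n\ge Cq$ and any $f_1,\dots,f_n$,
\[
\PP\big(\text{some }\cV\text{ shows a gap although }H^{\rm lc}_{0,\cV}\text{ holds}\big)\le4\exp(-n/512).
\]
Under \eqref{eq:mix} with $\delta\ge6$, $\cV_{\rm all}$ shows a gap with probability at least $1-2\exp(-n/200)$.
\end{proposition}

Rejecting also when there is a gap therefore removes the upper bound on $\delta$ in Theorem \ref{thm:mix}(a). It adds at most $4\exp(-n/512)$ to the unconditional probability of a false rejection, or to the unconditional false discovery rate.

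\section{Discussion}

After $K$-means has been run, restarted and examined, the data still contain enough randomness for valid nonparametric inference, and that randomness is independent across clusters. This removes the Gaussian assumption, permits any choice of pairs, and gives false discovery rate control.

Several limitations remain. We test homogeneity, as all the exact unknown-variance tests cited above do, and not the weaker hypothesis that the averages of the $\mu_i$ agree across clusters. A rejection may therefore reflect heterogeneity inside one tested cluster. The record contains sums but not sums of squares, so $K$-means++ seeding and standardization on the same data are not covered. Our power results concern rates: the constants are large, and we have not studied small samples numerically. The families of windows in Theorem \ref{thm:mix} are exponentially large in $q$, although validity holds for any family, including a single window chosen from the centers. Finally, the lower bounds treat $M$ and $q$ separately, and Theorem \ref{thm:lower} concerns worst-case analyses and conditioning on the full record. It would be useful to know how much power can be regained by conditioning on the final labels alone.

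\begin{thebibliography}{99}
\small
\bibitem[Benjamini and Hochberg(1995)]{bh} Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B}, 57:289--300, 1995.
\bibitem[Blanchard and Roquain(2008)]{br} G. Blanchard and E. Roquain. Two simple sufficient conditions for FDR control. \emph{Electron. J. Stat.}, 2:963--992, 2008.
\bibitem[Bolthausen(2014)]{bolthausen} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 325:333--366, 2014.
\bibitem[Chen and Gao(2026)]{chengao} Y. T. Chen and L. L. Gao. Selective inference for clustering under unknown covariance. arXiv:2610.17458, 2026.
\bibitem[Chen and Witten(2023)]{chenwitten} Y. T. Chen and D. M. Witten. Selective inference for $k$-means clustering. \emph{J. Mach. Learn. Res.}, 24(152), 2023.
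\bibitem[Dharamshi et al.(2026)]{dharamshi} A. Dharamshi, R. Zou, and D. Witten. Testing hypotheses via orthogonalization. arXiv:2606.29732, 2026.
\bibitem[D\"umbgen and Walther(2008)]{dumbgen} L. D\"umbgen and G. Walther. Multiscale inference about a density. \emph{Ann. Statist.}, 36:1758--1785, 2008.
\bibitem[Dunn et al.(2021)]{dunn} R. Dunn, A. Gangrade, L. Wasserman, and A. Ramdas. Universal inference meets random projections: a scalable test for log-concavity. arXiv:2111.09254, 2021.
\bibitem[Fithian et al.(2014)]{fithian} W. Fithian, D. Sun, and J. Taylor. Optimal inference after model selection. arXiv:1410.2597, 2014.
\bibitem[Gao et al.(2024)]{gao} L. L. Gao, J. Bien, and D. Witten. Selective inference for hierarchical clustering. \emph{J. Amer. Statist. Assoc.}, 119:332--342, 2024.
\bibitem[Pr\'ekopa(1973)]{prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343, 1973.
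\bibitem[Qiao et al.(2026)]{qiao} Z. Qiao, W. Ju, and P. Liu. CavMerge: merging K-means based on local log-concavity. arXiv:2604.04302, 2026.
\bibitem[Ramdas et al.(2019)]{ramdas} A. Ramdas, R. F. Barber, M. J. Wainwright, and M. I. Jordan. A unified treatment of multiple testing with prior knowledge using the p-filter. \emph{Ann. Statist.}, 47:2790--2821, 2019.
\bibitem[Vershynin(2018)]{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Verzelen and Arias-Castro(2017)]{verzelen} N. Verzelen and E. Arias-Castro. Detection and feature selection in sparse mixture models. \emph{Ann. Statist.}, 45:1920--1950, 2017.
\bibitem[Walther(2002)]{walther} G. Walther. Detecting the presence of mixing with multiscale maximum likelihood. \emph{J. Amer. Statist. Assoc.}, 97:508--513, 2002.
\bibitem[Yun and Barber(2023)]{yunbarber} Y. Yun and R. F. Barber. Selective inference for clustering with unknown variance. \emph{Electron. J. Stat.}, 17:1923--1946, 2023.
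\bibitem[Yun and He(2024)]{yunhe} Y. Yun and Y. He. Selective inference for multiple pairs of clusters after $K$-means clustering. arXiv:2405.16379, 2024.
\bibitem[Zhang et al.(2019)]{zhang} J. M. Zhang, G. M. Kamath, and D. N. Tse. Valid post-clustering differential analysis for single-cell RNA-Seq. \emph{Cell Systems}, 9:383--392, 2019.
\end{thebibliography}

\appendix
\section{Appendix: proofs}

We use three standard facts.
\begin{itemize}
\item Marginals of log-concave functions are log-concave \citep{prekopa}.
\item If the $U_e\in[0,1]$ are independent and the $b_e$ are fixed, Hoeffding's inequality shows that the statistic $T$ in \eqref{eq:stat} satisfies
\begin{equation}\label{eq:hoef}
\PP\big(\pm(T-\E T)\ge x\big)\le\exp(-2x^2),\qquad x>0.
\end{equation}
\item For $N$ i.i.d.\ points and a class of sets of VC dimension $d$, with probability at least $1-\zeta$ all empirical frequencies are within
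\begin{equation}\label{eq:vc}
C\sqrt{d/N}+\sqrt{\log(1/\zeta)/(2N)}
\end{equation}
of their probabilities. This is Theorem 8.3.23 of \citet{vershynin} combined with the bounded differences inequality. Slabs in $\R^q$ have VC dimension at most $Cq$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:law}}

Fix the seed. The \emph{history} of the analysis lists its steps, giving the index for each inspection, and the number of points and the label vector for each assignment. There are countably many histories. A history $h$ determines the final atoms and all earlier partitions. For $x\in(\R^q)^n$, let $s_h(x)$ be the vector of sums of $x$ over the final atoms of $h$.

Given $h$ and a vector $s$ of sums, replay the analysis by supplying it with the labels listed in $h$ and with sums computed from $s$. This is possible because every earlier atom is a union of final atoms. Call $(h,s)$ \emph{consistent} if the replay takes the steps listed in $h$ and then stops. In that case the replay specifies the points used in each assignment, and hence convex regions $R_A(h,s)$.

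The data $x$ produce the history $h$ if and only if $(h,s_h(x))$ is consistent and $x_i\in R_A(h,s_h(x))$ for every final atom $A$ and every $i\in A$. The forward implication is immediate. For the converse, use induction on the steps. If the run on $x$ has agreed with the replay so far, it has seen the same information and chooses the same next step. If that step is an assignment, the conditions $x_i\in R_A$ force the labels to be those in $h$.

On the event that the history is $h$, the data therefore have density
\[
\ind\{(h,s)\text{ is consistent}\}\prod_A\prod_{i\in A}f_i(x_i)\ind\{x_i\in R_A(h,s)\},\qquad s=s_h(x).
\]
The map from $x$ to $s$ and the deviations from the atom means is linear and invertible, so its Jacobian is constant. The record is equivalent to the seed together with $(h,s)$. Conditioning on $(h,s)$ gives the stated product law. \qed

\subsection{Proofs of Theorems \ref{thm:valid}, \ref{thm:fdr} and \ref{thm:gauss}}

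Fix a window. Let $\cG$ be generated by $\cR$, the block memberships, the unpaired observations, and the midpoints $m_e$. For $e=\{i,i'\}$ with $i<i'$, write
\[
Y_e=(X_i-X_{i'})/2=z_e+s_ev,
\]
where $z_e$ is parallel to the hyperplane containing $D$. Then $w_e=|s_e|$. Let $\cG'$ be generated by $\cG$ and all the $z_e$.

\begin{lemma}\label{lem:pairs}
Given $\cG$, the $Y_e$ are independent. If $e$ lies in the block $Z$, the density of $Y_e$ is proportional to
\begin{equation}\label{eq:pair}
f_i(m_e+y)f_{i'}(m_e-y)\ind\{m_e+y\in Z,\ m_e-y\in Z\}.
\end{equation}
Given $\cG'$, the $w_e$ are independent, with densities proportional to $h_e(w)+h_e(-w)$ on $[0,b_e]$, where
\[
h_e(s)=f_i(m_e+z_e+sv)f_{i'}(m_e-z_e-sv).
\]
\end{lemma}

\begin{proof}
Start from the law in Theorem \ref{thm:law}. Conditioning on the block memberships fixes the pairs and multiplies the density by one indicator for each observation. Replace the coordinates of each pair by $(m_e,Y_e)$. The constraints on the atom sums involve only the midpoints and the unpaired observations. Conditioning on those leaves the product of the densities \eqref{eq:pair}, since each block lies in the region of its atom. Because $Z$ is a cylinder, the indicator in \eqref{eq:pair} equals, up to a null set, a function of $z_e$ times $\ind\{|s_e|<b_e\}$. This gives the second claim.
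\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:valid}]
Each $p_k$ is a function of $\cR$ and the observations in $\cC_k$, so independence follows from Theorem \ref{thm:law}.

Under the stated condition, \eqref{eq:pair} is even and log-concave for each pair in $\cC_k$. Hence $s_e$ has an even log-concave density given $\cG$, supported in $[-b_e,b_e]$. It follows that $U_e$ has a nonincreasing density on $[0,1]$, so $\E[U_e\mid\cG]\le1/2$. The $b_e$ are $\cG$-measurable. By \eqref{eq:hoef}, $p_{k,W}$ is super-uniform given $\cG$, and therefore given $\cR$. A union bound with the weights $\omega_W$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fdr}]
Condition on $\cR$, which fixes the hypotheses and whether they are true. If $H^{\rm lc}_{0,\cV}$ holds, then $p_k$ is super-uniform for all $k\in\cK$. A union bound gives (a).

For (b) we use the super-uniformity argument of \citet{br}; see \citet{ramdas} for its use with groups of hypotheses. Let $p$ be super-uniform, let $g$ be a nonincreasing function with nonnegative integer values, and let $a>0$. Then, with $0/0=0$,
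\begin{equation}\label{eq:super}
\E\big[\ind\{p\le ag(p)\}/g(p)\big]\le a.
\end{equation}
Indeed, $p>0$ almost surely. If the set $Q=\{x\in(0,1]:x\le ag(x)\}$ is nonempty, let $x^*=\sup Q$. Monotonicity gives $g\ge x^*/a$ on $Q$, and $\PP(p\in Q)\le x^*$.

Let $\hat m$ be the number of rejections. It is nonincreasing in each $p_k$. A true hypothesis $j$, involving the clusters $\cK_j$, contributes
\[
\E\frac{\ind\{p_{\cV_j}\le\alpha\hat m/m\}}{\hat m}\le\sum_{k\in\cK_j}\E\frac{\ind\{p_k\le\alpha\hat m/(m|\cK_j|)\}}{\hat m}
\]
to the false discovery rate. In the $k$th term, condition on the other p-values, which are independent of $p_k$, and apply \eqref{eq:super}. Each term is at most $\alpha/(m|\cK_j|)$. Summing over $k$ and over the true hypotheses proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Suppose that the observations in $\cC_k$ have a common mean. Since $z_e$ is orthogonal to $v$, we have $h_e(s)\propto\exp(-\|v\|^2s^2/\sigma^2)$. The variables $U_e(-\|v\|^2/\sigma^2)$ are therefore independent and uniform given $\cG'$. By \eqref{eq:hoef} and a union bound, $p_k^+(\sigma^2)$ and $p_k^-(\sigma^2)$ are super-uniform given $\cR$.

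The densities proportional to $\exp(\kappa s^2)$ on $[0,b_e]$ have monotone likelihood ratio, so $U_e(\kappa)$ is nonincreasing in $\kappa$. Thus $p_k^+$ is nondecreasing in $\tau$ and $p_k^-$ is nonincreasing. Considering $\tau\ge\sigma^2$ and $\tau\le\sigma^2$ separately gives
\[
\max\{p_k^+(\tau),p_k^-(\tau)\}\ge\min\{p_k^+(\sigma^2),p_k^-(\sigma^2)\}\quad\text{for every }\tau.
\]
Hence $p_k^*$ is super-uniform given $\cR$. The $p_k^*$ are conditionally independent by Theorem \ref{thm:law}, so the proof of Theorem \ref{thm:fdr} applies.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:power} and Corollary \ref{cor:cons}}

The first lemma measures the signal in one pair. The second shows that no analysis can remove most of the pairs.

\begin{lemma}\label{lem:mean}
There is an absolute constant $c_0\in(0,1]$ such that the following holds for $|\kappa|,|\nu|\le1$. If $w_e$ has density proportional to $\exp\{(\kappa+\nu)w^2\}$ on $[0,b_e]$, then $\E U_e(\kappa)=1/2+\theta\nu b_e^2$ for some $\theta\in[c_0,1]$. Multiplying the density by a nondecreasing function can only increase this mean, and multiplying it by a nonincreasing function can only decrease it.
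\end{lemma}

\begin{proof}
The mean is $1/2$ at $\nu=0$. Its derivative in $\nu$ is $b_e^2$ times the covariance of $U_e(\kappa)$ and $(w_e/b_e)^2$. Both are strictly increasing functions of $w_e$ with values in $[0,1]$, so the covariance lies in $(0,1]$. It is a continuous function of $(\kappa b_e^2,\nu b_e^2)\in[-1,1]^2$, and is therefore bounded below. The last claim holds because likelihood ratio ordering implies stochastic ordering.
\end{proof}

\begin{lemma}\label{lem:count}
Fix $\gamma\in(0,1]$, $0<\eta\le\gamma/20$, $0<\zeta\le1/2$ and a window $W$, and let $L=\lceil60M/\gamma\rceil$. Fix a set of lines on which $|\ell_y'|\le1$, carrying at least a fraction $1-\eta$ of $P_W$, and call their points regular. Let $N$ be the number of observations in $W$. There are $c_1,C_1$, depending only on $\gamma$, such that if
\[
nP_W\ge C_1\{M^2\eta^{-2}(q+\log(1/\zeta))+M\bar A\},
\]
then the following hold with probability at least $1-2\zeta/3$: $N\ge nP_W/2$; at most $2\eta N$ observations in $W$ are irregular; and every cluster containing at least $\gamma N$ observations in $W$ has $B_{k,W}\ge c_1N/L^4$.
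\end{lemma}

\begin{proof}
A Chernoff bound gives $N\ge nP_W/2$ except with probability $\zeta/3$. Given which observations fall in $W$, they are i.i.d.\ from $f$ restricted to $W$. Call $x$ an edge point if $t(x)$ is within $\gamma/(60L)$ of an end of its interval $I_j$. Apply \eqref{eq:vc} to the class consisting of the irregular points, the regular edge points, and the regular points of each slab. Its VC dimension is at most $Cq$. For large $C_1$, all deviations are at most $\eta/M$, except with probability $\zeta/3$. We work on these two events.

At most $2\eta N$ observations are irregular. On a regular line, the conditional density of $t$ is at most $\exp(1)<3$. Hence at most $(\gamma/10+\eta)N$ observations are regular edge points.

The \emph{segment} of a point $y+tv$ with $t\in I_j$ is $\{y+t'v:t'\in I_j\}$. Consider a bisector $\{\ip ax=a_0\}$. If $\ip av=0$, the sign of $\ip ax-a_0$ is constant on every segment. Otherwise, any point whose segment meets the bisector lies in the slab $\{|\ip ax-a_0|\le|\ip av|/L\}$. This slab meets each line in a $t$-interval of length $2/L$, so it contains at most $(6/L+\eta/M)N$ regular observations. The bound is uniform over slabs, and so applies to data-dependent bisectors. Summing over the bisectors, at most $(\gamma/10+\eta)N$ regular observations have a segment on which some sign changes. Every other regular observation has its whole segment in the region of its atom, and hence lies in a block.

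In total we have excluded at most $(\gamma/5+4\eta)N\le\gamma N/2$ observations. At most $\bar AL\le\gamma N/4$ observations in blocks are unpaired. A cluster with at least $\gamma N$ observations in $W$ therefore has at least $\gamma N/8$ pairs containing a point that is not an edge point. The distance to the nearer end of an interval is concave, so each such pair has $b_e\ge\gamma/(120L)$. This proves the claim with $c_1=(\gamma/8)(\gamma/120)^4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
Take $c=\min(\gamma/20,c_0c_1/8)$, and apply Lemma \ref{lem:count} with $\eta=c\lambda/\Lambda$ and the lines in (ii). Since $\eta\ge c\lambda$, its sample size condition follows from \eqref{eq:size}. Write $B=B_{k,W}$, and let $B'$ be the part of this sum due to pairs with an irregular member. Except with probability $2\zeta/3$, if $\cC_k$ contains a fraction $\gamma$ of the observations in $W$, then
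\begin{equation}\label{eq:B}
B\ge\frac{c_1nP_W}{2L^4}\qquad\text{and}\qquad B'\le\frac{c_0\lambda}{4\Lambda}B.
\end{equation}
The second bound uses $b_e\le1/L$, which gives $B'\le2\eta N/L^4\le2\eta B/c_1$. The event \eqref{eq:B} is $\cG'$-measurable, because $\cG'$ determines the line through each observation.

Suppose that $\ell''\ge\kappa+\nu$ on the lines through both members of a pair. Then $h_e(s)\exp\{-(\kappa+\nu)s^2\}$ is log-convex, and hence convex. Its even part is therefore nondecreasing for $s\ge0$. By Lemma \ref{lem:pairs}, the density of $w_e$ given $\cG'$ is $\exp\{(\kappa+\nu)w^2\}$ times a nondecreasing function. Apply Lemma \ref{lem:mean}, with $\nu=\lambda$ for regular pairs and $\nu=-\Lambda$ for the others. On \eqref{eq:B}, we obtain
\begin{equation}\label{eq:ET}
\E[T_{k,W}(\kappa)\mid\cG']\ge\frac{c_0\lambda(B-B')-\Lambda B'}{\sqrt B}\ge\frac{c_0\lambda\sqrt B}2\ge\sqrt{2\log(3/\zeta)},
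\end{equation}
where the last step uses \eqref{eq:size} and $L\le61M/\gamma$. By \eqref{eq:hoef}, $T_{k,W}(\kappa)\ge\sqrt{\log(3/\zeta)/2}$ except with conditional probability $\zeta/3$. This inequality implies $p_{k,W}(\kappa)\le\zeta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cons}]
Give positive weights to all windows in which $v$ is rational and $D$ is a rational box in a hyperplane $\{x_j=a\}$ with $a$ rational. Since $f$ is not log-concave, $\log f$ has a positive second derivative in some rational direction throughout some ball. A sufficiently small window $W$ of the family inside this ball has $P_W>0$, and satisfies $\ell_y''\ge\lambda$ and $|\ell_y'|\le1$ on all lines, for some $\lambda\in(0,1]$. Some cluster contains at least a fraction $1/\bar K$ of the observations in $W$. For any $\alpha,\beta\in(0,1/2)$, apply Theorem \ref{thm:power} with $\kappa=0$, $\Lambda=1$, $\gamma=1/\bar K$ and $\zeta=\alpha\beta\omega_W/\bar K$, and sum over $k$. For large $n$, this gives $\PP(p_{\cV_{\rm all}}>\alpha)\le\beta$.
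\end{proof}

\subsection{Proof of Theorem \ref{thm:mix}}

Constants in this proof depend only on $\Gamma$ and $\bar K$. Put $u^*=\Sigma^{-1}\Delta/\delta$, $v^*=\Delta/\delta$ and $\xi(x)=\ip{u^*}{x-\mu}$. Then $\ip{u^*}{v^*}=v^{*\top}\Sigma^{-1}v^*=1$, both vectors have norm at most $\sqrt\Gamma$, and
\[
\log f(x)=\text{const}-\tfrac12(x-\mu)^\top\Sigma^{-1}(x-\mu)+\log\cosh(\delta\xi(x)/2).
\]
Along a line with direction $rv$, the derivatives at $x$ are
\begin{align}
\ell'&=r\big\{-\ip{\Sigma^{-1}v}{x-\mu}+\tfrac\delta2\ip{u^*}v\tanh(\delta\xi/2)\big\},\label{eq:d1}\\
\ell''&=r^2\big\{-v^\top\Sigma^{-1}v+\tfrac{\delta^2}4\ip{u^*}v^2\sech^2(\delta\xi/2)\big\}.\label{eq:d2}
\end{align}
The covariance matrix of $f$ has operator norm at most $C$.

\paragraph{Part (a).} Let $r=c_2\sqrt\varepsilon$ and $\eta=c_3\varepsilon^2$, where $c_2$ and then $c_3$ are chosen sufficiently small. Take an $\eta$-net of the set of triples $(u,v,a)$ with $\ip uv=1$, $\|u\|,\|v\|\le\sqrt\Gamma$ and $|a|\le\Gamma^{3/2}$. To each triple in the net, associate the window $\{0\le\ip ux-a<r\}$ with direction $rv$. By the volume bound for nets, we can arrange that $\log|\cW|\le Cq\log(2/\varepsilon)$.

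Let $W$ correspond to a triple within $\eta$ of $(u^*,v^*,\ip{u^*}\mu)$. Then $|a-\ip u\mu|\le r$. The variable $\ip u{X_1-\mu}$ is a mixture of two Gaussians with bounded means and variance close to one, so $P_W\ge cr$. Define
\[
G=\{x:\ |\ip{u-u^*}{x-\mu}|\le r,\ \ |\ip{\Sigma^{-1}(v-v^*)}{x-\mu}|\le1\}.
\]
On the part of $W$ lying on the line through a point of $W\cap G$, we have $|\xi|\le5r$ and $|\ip{\Sigma^{-1}v}{x-\mu}|\le1+7r$. Thus \eqref{eq:d1} gives $|\ell'|\le Cr\le1$. Using $\sech^2s\ge1-s^2$ and $\delta^2/4-1\ge\varepsilon$ in \eqref{eq:d2} gives
\[
\ell''\ge r^2(\varepsilon-C\eta-Cr^2)\ge r^2\varepsilon/2=:\lambda.
\]
On every line, $\ell''\ge-2r^2\ge-1$. By Chebyshev's inequality,
\[
\PP(X_1\notin G\mid X_1\in W)\le C\eta^2/r^3,
\]
which is an arbitrarily small multiple of $\lambda$ when $c_3$ is small.

Theorem \ref{thm:power} therefore applies with $\kappa=0$, $\Lambda=1$, $\gamma=1/\bar K$ and $\zeta=\alpha\beta/(\bar K|\cW|)$. Condition \eqref{eq:size} holds because $\lambda\ge c\varepsilon^2$ and $P_W\ge c\sqrt\varepsilon$. Some cluster contains a fraction $\gamma$ of the observations in $W$. Except with probability $\bar K\zeta\le\beta$, we conclude that $p_{\cV_{\rm all}}\le\bar K|\cW|\zeta\le\alpha$.

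\paragraph{Part (b).} Use the windows $\{0\le\ip ux-a<r\}$ with direction $ru$, where $u$ ranges over an $\eta$-net of the unit sphere and $a$ over the integers with $|a|\le\Gamma+1$. Here $r$ and $\eta\le1/4$ are small constants, and $\eta$ is chosen last. Then $\log|\cW|\le Cq$. Put $\bar u=\Delta/\|\Delta\|=\sigma u^*$ and $\kappa_0=-r^2/\sigma^2\in[-1,0)$.

Choose windows $W_1,W_2$ with $\|u_1-\bar u\|\le\eta$, $|\ip{u_2}{\bar u}|\le\eta$, and $|a_j-\ip{u_j}\mu|\le1$. By \eqref{eq:d1}, $|\ell'|\le1$ on all lines of both windows. The joint density of $\ip{u_1}{X_1-\mu}$ and $\ip{u_2}{X_1-\mu}$ is bounded below on $[-2,2]^2$. Hence $\PP(X_1\in W_1\cap W_2)\ge c_4$, with $c_4$ not depending on $\eta$. Except with probability $\exp(-c_4n/8)\le\beta/2$, one cluster contains at least $\gamma n$ observations in $W_1\cap W_2$, where $\gamma=c_4/(2\bar K)$.

For $W_1$, equation \eqref{eq:d2} gives $\ell''\ge\kappa_0$ on every line. On a line through a point with $|\ip{u_1-\bar u}{x-\mu}|\le1$, we have $|\xi|\le C$ within the window, and hence $\ell''\ge\kappa_0+2\lambda$ with $\lambda=c_5\delta^2$. We take $c_5$ small enough that $\kappa:=\kappa_0+\lambda<0$. By Chebyshev's inequality, the other lines carry at most a fraction $C\eta^2$ of $P_{W_1}$. For small $\eta$, Theorem \ref{thm:power} applies with this $\kappa$ and with $\Lambda=\lambda$.

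For a pair in $W_2$, we have $h_e(s)\propto\exp(\kappa_0s^2)\cosh(\chi+\theta s)\cosh(\chi'-\theta s)$, where $\chi,\chi'$ are $\cG'$-measurable and $\theta=\delta r\ip{u^*}{u_2}/2$. Therefore
\[
h_e(w)+h_e(-w)\propto\exp(\kappa_0w^2)\{\cosh(\chi+\chi')+\cosh(\chi-\chi')\cosh(2\theta w)\}.
\]
The function $\cosh(2\theta w)\exp(-2\theta^2w^2)$ is nonincreasing for $w\ge0$, and $2\theta^2\le\lambda/2$ for small $\eta$. The density of $w_e$ is thus $\exp\{(\kappa-\lambda/2)w^2\}$ times a nonincreasing function. Lemma \ref{lem:mean} gives
\[
\E[-T_{k,W_2}(\kappa)\mid\cG']\ge c_0\lambda B_{k,W_2}^{1/2}/2.
\]
This is the same lower bound as in \eqref{eq:ET}. Lemma \ref{lem:count}, with all lines regular, and \eqref{eq:hoef} now give the conclusion of Theorem \ref{thm:power} for $W_2$, with $-T$ in place of $T$.

Take $\zeta=\alpha\beta/(4\bar K|\cW|)$ and $\tau=-r^2/\kappa$. Condition \eqref{eq:size} holds for both windows. Except with probability $\beta/2+2\bar K\zeta\le\beta$, some cluster has $\max\{p_k^+(\tau),p_k^-(\tau)\}\le|\cW|\zeta$. Then $p^*_{\cV_{\rm all}}\le2\bar K|\cW|\zeta\le\alpha$. \qed

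\subsection{Proof of Theorem \ref{thm:lower}}

Suppose that $f_\delta(x)\propto g(x)\exp\{\psi(x_1)\}$, where $g$ is a null density, $\psi$ is convex, and $x_1$ is the first coordinate of $x$. Let $\tilde\psi\le\psi$ be the maximum of $M+1$ tangent lines to $\psi$ with distinct slopes. Put $d=\psi-\tilde\psi$, and let $\tilde f$ be the density proportional to $g\exp(\tilde\psi)$.

For each of the $M$ breakpoints $a$ of $\tilde\psi$, let the analysis make an assignment to two fixed points whose bisector is $\{x_1=a\}$. Then $\tilde\psi$ is affine on the region of each atom. The likelihood ratio of a sample from $\tilde f$ to a sample from $g$ is consequently a function of the record. A test that is valid given the record under $g$ must therefore reject with probability at most $\alpha$ under $\tilde f$.

It remains to compare $\tilde f$ with $f_\delta$. In $L^2(\R^q)$,
\[
\big\|\sqrt{f_\delta}-\sqrt{f_\delta}\exp(-d/2)\big\|_2^2\le\E_{f_\delta}\min(d/2,1)^2.
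\]
Normalizing the second function gives $\sqrt{\tilde f}$ and at most doubles the distance. Total variation is at most the Hellinger distance, whose square is subadditive over products. The power under $f_\delta$ is therefore at most
\begin{equation}\label{eq:tv}
\alpha+\{n\,\E_{f_\delta}\min(d,2)^2\}^{1/2}.
\end{equation}

For (a) and (c), the first coordinate has density $\varphi(x)\exp(-\delta^2/8)\cosh(\delta x/2)$, where $\varphi$ is the standard normal density. Its logarithm has second derivative $(\delta^2/4)\sech^2(\delta x/2)-1$. Let $\psi''$ be the positive part of this function, with $\psi(0)=\psi'(0)=0$. Then $\psi\ge0$, and $g\propto f_\delta\exp(-\psi)$ is a log-concave density. The function $\psi$ is affine on each side of $[-x_0,x_0]$, where $\cosh(\delta x_0/2)=\delta/2$. Take tangents at $M+1$ equally spaced points of this interval, including its ends. Then $d=0$ outside the interval, and $d\le\frac12(\delta^2/4-1)(x_0/M)^2$ inside it.

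In (a), the inequality $\cosh s\ge1+s^2/2$ gives $x_0\le\sqrt\varepsilon$, and $\delta^2/4-1\le2\varepsilon$. Thus $d\le\varepsilon^2/M^2$, and the interval has probability at most $2x_0\varphi(0)\le\sqrt\varepsilon$. In (c), the inequality $\cosh s>s$ gives $x_0<1$, so the interval has probability at most $\delta\varphi(0)\exp(-\delta^2/8)$. Both claims follow from \eqref{eq:tv}.

For (b), take $g=\cN(0,I_q)$ and $\psi(x)=\log\cosh(\delta x/2)$, so that $0<\psi''\le\delta^2/4$. Take tangents at the points $\tan\{\pi j/(M+2)-\pi/2\}$ for $j\in[M+1]$. Since $\tan'=1+\tan^2$, every $x$ is within $C(1+x^2)/M$ of one of these points. Hence $d(x)\le C\delta^2(1+x^2)^2/M^2$ and $\E_{f_\delta}d^2\le C\delta^4/M^4$. Apply \eqref{eq:tv}. \qed

\subsection{Proof of Proposition \ref{prop:gap}}

At most four densities are each shared by $n/4$ or more observations. Let $f$ be one of them, shared by $n_f$ observations. By \eqref{eq:vc}, except with probability $\exp(-n/512)$, the number of these observations in every slab is within $C\sqrt{qn}+n/32\le n/16$ of its expectation. Suppose that this holds for all such $f$.

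If $\cV$ shows a gap and $H^{\rm lc}_{0,\cV}$ holds, the observations in the relevant component share a log-concave density $f$, and there are at least $n/4$ of them. Let $P_1,P_2,P_3$ be the probabilities of the three slabs under $f$. The probability of a translated slab is a log-concave function of the translation, so $P_2\ge\min(P_1,P_3)$. Therefore
\[
\min(N_1,N_3)\le n_fP_2+n/16\le N_2+n/8,
\]
which contradicts the gap.

For the second claim, use slabs of width $\delta/2$ in the coordinate $\xi$, centered at $-\delta/2$, $0$ and $\delta/2$. When $\delta\ge6$, each outer slab has probability at least $0.43$, and the middle slab has probability at most $0.07$. Each of $N_1-N_2$ and $N_3-N_2$ is a sum of $n$ independent variables in $[-1,1]$ with mean at least $0.36$. By Hoeffding's inequality, each falls below $n/4$ with probability at most $\exp(-0.11^2n/2)\le\exp(-n/200)$. \qed

\end{document}
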